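# Approximability of Fractional Immunization in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prakash, Adamic, Iwashyna, Tong and Faloutsos introduced MIN-CONN: distribute $k$ indivisible, partially effective antidotes over a directed weighted network so as to minimize its largest eigenvalue. Their NP-completeness proof uses an antidote that gives complete immunity. We study the case where the first antidote divides a node's susceptibility by a finite factor $q>1$.

For log-convex utility functions and networks without self-loops, we give a deterministic polynomial-time algorithm that keeps the budget exactly. Up to a factor $1+\varepsilon$, its approximation ratio is $\sqrt q$ for $q\le4$ and $(1+o(1))\,q/(e\ln q)$ as $q\to\infty$. Both bounds match the integrality gap of the convex relaxation.

Conversely, for every fixed utility function with $1<q<\infty$, some constant ratio above 1 is NP-hard to achieve. As $q\to\infty$, ratio $q^{1-o(1)}$ is NP-hard, and under the Unique Games Conjecture so is $q/(\ln q)^{2+o(1)}$.

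## 1 Introduction

If antidotes give only partial protection and cannot be split, how close to the best allocation can an efficient algorithm get? Prakash et al. [1] modeled this allocation task for hospitals that pass on resistant bacteria through patient transfers. A node with $x$ antidotes has its incoming edges multiplied by $f(x)$, and the goal is to minimize the largest eigenvalue of the resulting network. They proved that this problem, MIN-CONN, is NP-complete, and proposed a fast heuristic.

Their reduction takes $f(1)=0$, so it does not cover partial protection such as $f(x)=2^{-x}$, the function in their experiments. Their greedy step is optimal for a first-order estimate of the eigenvalue, but comes with no approximation ratio for the eigenvalue itself.

We address both points in terms of the *strength* $q=f(0)/f(1)$ of an antidote. Table 1 lists the results. For $f(x)=2^{-x}$ we obtain ratio $\sqrt2+\varepsilon$. For log-convex $f$ and large $q$, the best polynomial-time ratio is $q^{1-o(1)}$ unless P = NP. If the Unique Games Conjecture also holds, it is $q/(\ln q)^{\Theta(1)}$.

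**Table 1: Results for networks without self-loops.** The algorithm needs log-convex $f$ and loses a further factor $1+\varepsilon$. The hardness results hold for every non-increasing $f$ of the given strength.

| Strength | Our algorithm | Integrality gap | Hardness |
|---|---|---|---|
| $1<q\le4$ | $\sqrt q$ | $\sqrt q$ | $1+c(q)$, with $c(q)>0$ |
| $q\to\infty$ | $(1+o(1))\frac{q}{e\ln q}$ | $(1+o(1))\frac{q}{e\ln q}$ | $q^{1-o(1)}$; under Unique Games, $\Omega\big(\frac{q}{(\ln q\,\ln\ln q)^2}\big)$ |

We discuss earlier work in § 2 and state the problem and its hardness in § 3. The algorithm is outlined in § 4 and analyzed in § 5. Tight instances appear in § 6, and § 7 concludes. Longer proofs are in the appendix.

## 2 Related Work

The closest earlier guarantees concern either complete removal of nodes or divisible resources. For indivisible partial antidotes, the best ratio we know from earlier work is $q+\varepsilon$, obtained by rounding down a continuous optimum (§ 4.1). We know of no earlier inapproximability result for MIN-CONN with a fixed positive utility function.

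**Complete immunization.** NetShield [2] optimizes a first-order proxy for the eigenvalue drop. Saha et al. [3] delete nodes or edges of an undirected graph to bring the eigenvalue within a factor $1+\varepsilon$ of a target, at $O(\log N)$ times the optimal cost. We keep the budget fixed and approximate the eigenvalue.

**Divisible resources.** Kingman [4] proved that the largest eigenvalue is log-convex in the logarithms of the entries. Preciado et al. [5] solve continuous allocation problems on directed networks by geometric programming. Our relaxation is of this kind, and our contribution is the rounding.

**Partitioning by local search.** Moving each node to its least loaded color goes back to Lovász [6]. Perron-weighted versions appear in the paving of nonnegative matrices [7] and in majority colorings of digraphs [8]. We give different nodes different numbers of colors, and bound the eigenvalue of the whole reweighted matrix.

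**Hardness of approximation.** Our main reduction uses the long-code framework and influence decoding of [9, 10]. Cutting an ordering into a few buckets is an idea from Guruswami et al. [11], and Svensson [12] gave related directed tests for vertex deletion. The analytic tools come from [13, 14, 15]. Our additions are the two gadgets, their comparison with reversible chains, and the link to the eigenvalue.

## 3 Problem Formulation and Hardness Results

Let $A\in[0,1]^{N\times N}$ be the rational adjacency matrix of a strongly connected directed graph without self-loops. A *utility function* is a non-increasing $f:\mathbb Z_{\ge0}\to[0,1]\cap\mathbb Q$ with $f(0)=1$ and $0<f(1)<1$. Put
$$q=1/f(1),\qquad r=\sqrt q .$$
We regard $f$ as fixed. The input consists of $A$, the budget $k$ and the table $f(0),\dots,f(k)$.

We call $f$ *log-convex* if it is positive and $f(j)/f(j+1)$ is non-increasing in $j$. Examples are $q^{-x}$, $1/(1+x)$, and the single-dose leaky vaccine with $f(x)=1/q$ for all $x\ge1$.

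Write $\lambda(M)$ for the largest eigenvalue of a nonnegative matrix $M$. It cannot increase when we decrease entries or pass to a principal submatrix. We also use the *test-vector bound*: if $u>0$ and $Mu\le cu$, then $\lambda(M)\le c$.

### 3.1 The problem—MIN-CONN

**PROBLEM 1 (MIN-CONN [1]).** *With $F(m)=\operatorname{diag}(f(m_1),\dots,f(m_N))$, find an allocation attaining*
$$\mathrm{OPT}=\min\Big\{\lambda(AF(m)) : m\in\mathbb Z_{\ge0}^N,\ \sum_i m_i=k\Big\}.$$

Extra antidotes never hurt, so it suffices to use at most $k$.

### 3.2 MIN-CONN is hard to approximate

**THEOREM 1.** *For every fixed utility function there is $c(q)>0$ such that approximating MIN-CONN within $1+c(q)$ is NP-hard, even on undirected weighted graphs of maximum degree 7.*

*Proof.* See Appendix A.1.

For strong antidotes the gap is almost linear in $q$.

**THEOREM 2.**

*(a) For every $\varepsilon>0$ there is $q_0$ such that, for every fixed utility function with $q\ge q_0$, approximating MIN-CONN within $q^{1-\varepsilon}$ is NP-hard.*

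*(b) Assume the Unique Games Conjecture. There are absolute constants $c,q_0>0$ such that, for every fixed utility function with $q\ge q_0$, approximating MIN-CONN within $cq/(\ln q\,\ln\ln q)^2$ is NP-hard.*

*Proof.* See Appendices A.2–A.5.

A recent preprint [19] announces a proof of the conjecture, which would make (b) unconditional. Part (a) does not depend on it.

**Main idea.** The budget forces a small fraction of the nodes to stay untreated. In a YES instance, these nodes can be chosen so that a random walk rarely meets two of them in quick succession. The eigenvalue is then almost as small as if every node were treated. In a NO instance, every set of that size has a large eigenvalue by itself.

## 4 Proposed Method—Overview

In §§ 4–6, $f$ is log-convex. Ordinary convexity would not suffice. For $f=(1,\frac12,0,0,\dots)$, an undirected graph has $\mathrm{OPT}=0$ exactly when it has a vertex cover of size at most $k/2$, so no finite ratio is possible unless P = NP.

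### 4.1 Algorithm `ROUND-DOWN`

Extend $f$ to real arguments by making $\ln f$ linear between consecutive integers. Then $\ln f$ is convex and $(\ln q)$-Lipschitz. The relaxation
$$\mathrm{FRAC}=\min\Big\{\lambda(AF(x)):x\in\mathbb R_{\ge0}^N,\ \sum_ix_i=k\Big\}\le\mathrm{OPT}$$
can be solved by convex programming [4, 5]. Rounding every $x_i$ down multiplies each entry of the matrix, and hence the eigenvalue, by at most $q$.

### 4.2 Algorithm `COLOR-ALLOC`

We build $L$ roundings at once, one for each *color* $\theta\in[L]$. Every node is rounded down in just enough colors to keep its average allocation equal to $x_i$, so some color respects the budget. Local search steers each node away from the colors in which its neighbors are rounded down. We then prove that *every* color has a small eigenvalue.

## 5 Proposed Method—Theorems and proofs

Put $\psi(\delta)=(r^{1-\delta}-1)/(r-1)$. By convexity, $0<\psi(\delta)\le1-\delta$ for $0\le\delta<1$. Our ratio is
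$$\alpha(q)=\begin{cases} r, & q\le4,\\[2pt] r+(q-r)\displaystyle\sup_{0\le\delta<1}\frac{\delta\,\psi(\delta)^2}{1-\delta}, & q>4.\end{cases}$$
Fix a rational $\varepsilon\in(0,1)$. Polynomial time means polynomial in the input size and $1/\varepsilon$.

### 5.1 Relaxing and symmetrizing—Details

**LEMMA 1.** *In polynomial time we can compute:*

- *an integer $L=O(1/\varepsilon)$ and a vector $x\ge0$ of multiples of $1/L$ with sum $k$;*
- *a number $\lambda'\le(1+\varepsilon)^6\,\mathrm{FRAC}$;*
- *a vector $v$ with all $v_i\ge1$ and $\|v\|_2^2\le4N/\varepsilon^2$;*
- *a nonnegative matrix $P$ with zero diagonal, row sums at most 1, and $v_i^2P_{ij}=v_j^2P_{ji}$.*

*These satisfy $\lambda(AF(x)D)\le\lambda'\,\lambda(DP)$ for every positive diagonal matrix $D$.*

*Proof.* See Appendix B.

### 5.2 Choosing the colors—Details

Let $\delta_i=\lceil x_i\rceil-x_i$, let $q_i=f(\lfloor x_i\rfloor)/f(\lceil x_i\rceil)\in[1,q]$, and let $r_i=\sqrt{q_i}$. Node $i$ receives a set $C_i\subseteq[L]$ of $\delta_iL$ colors. Color $\theta$ defines the allocation
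$$m_i(\theta)=\lceil x_i\rceil-\mathbf 1[\theta\in C_i].$$
Thus $F(m(\theta))=F(x)D(\theta)$, where $D(\theta)$ is diagonal with entries
$$D_i(\theta)=\begin{cases}q_i^{1-\delta_i},&\theta\in C_i,\\ q_i^{-\delta_i},&\theta\notin C_i.\end{cases}$$

Define weights and *loads* by
$$w_i=\begin{cases}(r_i^{1-\delta_i}-1)/(1-\delta_i),&q\le4,\\ \psi(\delta_i)^2/(1-\delta_i),&q>4,\end{cases}\qquad \ell_i(\theta)=\sum_jP_{ij}w_j\mathbf 1[\theta\in C_j].$$
In both cases $0\le w_i\le1$ by convexity.

**LEMMA 2.** *In polynomial time we can find sets $C_i$ of the prescribed sizes such that*
$$\ell_i(\theta)\le\varepsilon+\frac1{1-\delta_i}\sum_jP_{ij}w_j\delta_j\qquad\text{for all } i \text{ and all }\theta\in C_i.\tag{1}$$

**LEMMA 3.** *If (1) holds, then $\lambda(D(\theta)P)\le\alpha(q)+q\varepsilon$ for every color $\theta$.*

*Proofs.* See Appendix B.

### 5.3 `COLOR-ALLOC`

**Algorithm 1** `COLOR-ALLOC`

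1. Compute $x$, $L$, $v$ and $P$ by Lemma 1.
2. Compute the sets $C_i$ by Lemma 2.
3. Choose a color $\theta$ that minimizes $\sum_im_i(\theta)$.
4. Return $m(\theta)$, placing any unused antidotes arbitrarily.

**THEOREM 3.** *For every fixed log-convex utility function and every $\varepsilon'>0$, `COLOR-ALLOC` finds, in deterministic polynomial time, an allocation $m$ of exactly $k$ antidotes with*
$$\lambda(AF(m))\le(1+\varepsilon')\,\alpha(q)\,\mathrm{FRAC}\le(1+\varepsilon')\,\alpha(q)\,\mathrm{OPT}.$$
*Moreover, $\alpha(q)\le(q+3\sqrt q)/4<q$ for all $q>1$, and $\alpha(q)\le(1+o(1))\,q/(e\ln q)$ as $q\to\infty$.*

*Proof.* The average of $\sum_im_i(\theta)$ over the colors is $k$, so the chosen color respects the budget. By Lemmas 1–3, its eigenvalue is at most $(1+\varepsilon)^6(\alpha(q)+q\varepsilon)\,\mathrm{FRAC}$. Take $\varepsilon$ to be a small enough multiple of $\min\{1,\varepsilon'\}$.

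The first bound on $\alpha$ follows from $\delta\psi(\delta)^2/(1-\delta)\le\delta(1-\delta)\le1/4$.

For the second, note that $(q-r)\psi(\delta)^2\le\frac r{r-1}q^{1-\delta}$, and put $\delta_0=(\ln q)^{-1/2}$. For $\delta\le\delta_0$, use $\delta q^{-\delta}\le1/(e\ln q)$. The function $\psi(\delta)^2/(1-\delta)$ is decreasing, so the range $\delta>\delta_0$ contributes only $O(qe^{-\sqrt{\ln q}})$. ∎

## 6 Tightness of the Rounding

Measured against FRAC, no algorithm improves on Theorem 3 for $q\le4$, or on its leading constant as $q\to\infty$.

**THEOREM 4.** *For every log-convex utility function, the supremum of $\mathrm{OPT}/\mathrm{FRAC}$ over all instances equals $\sqrt q$ if $q\le4$. As $q\to\infty$, it is $(1+o(1))\,q/(e\ln q)$.*

*Proof.* Theorem 3 gives the upper bounds.

Take $N/2$ disjoint 2-cycles of unit weight, joined by edges of negligible weight, and let $k=N-1$. Some 2-cycle gets at most one antidote, so $\mathrm{OPT}\ge q^{-1/2}$. The uniform fractional allocation has value tending to $1/q$ as $N\to\infty$.

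For $q>e$, take the complete graph with unit weights, $\delta=1/\ln q$ and $k=N-\lceil\delta N\rceil$. At least $\delta N$ nodes are untreated, so $\mathrm{OPT}\ge\delta N-1$. The uniform fractional allocation has value $(1+o(1))Nq^{\delta-1}$. The ratio of these bounds tends to $\delta q^{1-\delta}=q/(e\ln q)$. ∎

## 7 Conclusion

MIN-CONN is hard to approximate for every fixed utility function with $1<q<\infty$. For log-convex utilities, `COLOR-ALLOC` keeps the budget and attains the integrality gap up to $1+\varepsilon$ for $q\le4$, and asymptotically for large $q$. Under the Unique Games Conjecture and P ≠ NP, its ratio for large $q$ is optimal up to a factor $(\ln q)^{1+o(1)}$.

The exact power of $\ln q$ remains open, as does the exact threshold for $f(x)=2^{-x}$. Our algorithm solves a convex program, and we do not know whether its guarantee can be achieved in near-linear time.

---

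# Appendix

## A Proofs from Section 3

### A.1 Proof of Theorem 1

We reduce from the NP-hard problem of deciding whether a connected graph $G=(V,E)$ of maximum degree 3 has an independent set of size $s$. Fix a rational $w$ with $0<w\le(r-1)/(78r)$.

Replace each vertex by a pair of nodes joined by an undirected edge of weight 1. Replace each edge of $G$ by the four edges between the two pairs, each of weight $w$. Set $k=2|V|-s$. We work with the symmetric matrix $M=qF^{1/2}AF^{1/2}$, for which $\lambda(M)=q\lambda(AF)$.

**1. $G$ has an independent set of size $s$.** Give its pairs $(0,1)$ antidotes and all other pairs $(1,1)$, and split $M$ into blocks accordingly. The first diagonal block has norm $r$, and the second has norm at most $1+6w$.

The off-diagonal block is $w$ times the tensor product of a submatrix of the adjacency matrix of $G$ with $\left(\begin{smallmatrix}r&r\\1&1\end{smallmatrix}\right)$. Its norm $b$ therefore satisfies $b^2\le18w^2(q+1)$. Since $r-1-6w\ge72w$,
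$$\lambda(M)\le\lambda\begin{pmatrix}r&b\\b&1+6w\end{pmatrix}\le r+\frac{b^2}{r-1-6w}\le r+\frac{w(q+1)}4 .$$

**2. $G$ has no such set.** Consider any allocation. If some pair gets no antidote, then $\lambda(M)\ge q\ge r+w(q+1)/2$.

Otherwise at least $s$ pairs get exactly one antidote, and two of them are adjacent. The Rayleigh quotient of the indicator vector of their four nodes is $r(1+w)+w(q+1)/2$. So again $\lambda(M)\ge r+w(q+1)/2$.

The two cases differ by a constant factor greater than 1. ∎

### A.2 Tools for Theorem 2

**Games.** A *$d$-to-1 game* consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, label sets $[R]$ for $U$ and $[R']$ for $V$, and maps $\pi_e:[R']\to[R]$ whose fibers have size at most $d$. A labeling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(v))=\sigma(u)$. The *value* is the largest fraction of edges satisfied by a labeling. Consider the statement:

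> For every $\zeta>0$ there are constants $R,R'$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

For $d=2$ this is the 2-to-1 Games Theorem [16, 17]. For $d=1$ it is the Unique Games Conjecture [18].

**Influences.** A function on a product probability space has an orthogonal decomposition $g=\sum_Ig_I$, indexed by sets of coordinates. Put $\mathrm{Inf}_j(g)=\sum_{I\ni j}\|g_I\|_2^2$, which is convex in $g$. For $\gamma\in(0,1)$, the noise operator $Tg=\sum_I(1-\gamma)^{|I|}g_I$ preserves the range $[0,1]$.

**Invariance principle** ([13]; Lipschitz form in [14, § 3]). Fix a finite probability space, $\gamma\in(0,1)$, $\xi>0$ and a Lipschitz function $\Psi:\mathbb R^2\to\mathbb R$. There is $\tau>0$ with the following property. Let $g,g'$ be $[0,1]$-valued functions on any power of the space, with all influences of $Tg$ and $Tg'$ at most $\tau$. Expand $Tg$ and $Tg'$ as multilinear polynomials, using for each factor an orthonormal basis that contains 1. Then replacing the nonconstant basis variables by independent standard Gaussians changes $\mathbb E\,\Psi(Tg,Tg')$ by at most $\xi$.

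**Reverse Hölder inequality** ([15, Theorem 1(ii)], extending Borell's reverse hypercontractivity). Let $W_1,W_2$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\kappa<1$. For measurable $G,G'\ge0$,
$$\mathbb E\,G(W_1)G'(W_2)\ge\|G\|_{1-\kappa}\|G'\|_{1-\kappa}.$$
For $[0,1]$-valued functions, this gives
$$\mathbb E\,G(W_1)G'(W_2)\ge(\mathbb EG\cdot\mathbb EG')^{1/(1-\kappa)}.\tag{2}$$

### A.3 Gadgets

For a coupling $Q$, write $Q(\varphi,\varphi')=\mathbb E_{(X,Y)\sim Q}\,\varphi(X)\varphi'(Y)$.

Let $d\in\{1,2\}$, let $B\ge1$ be an integer, and let $0<\kappa<1$. A *$(d,B,\delta,\kappa)$-gadget* consists of a finite probability space $(\Omega,\mu)$ of full support, a state $*\in\Omega$ of mass $\delta$, and two couplings $Q,Q_0$ of $\mu^d$ with itself. All probabilities are rational, and three conditions hold.

- **(G1)** Draw an arc $a\to b$ on $\Omega$ whenever $a$ is an entry of $X$ and $b$ is an entry of $Y$ for some $(X,Y)$ in the support of $Q$. Then no closed walk of length $1,\dots,B$ passes through $*$.
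- **(G2)** The form $Q_0$ is symmetric and positive semidefinite, and $\mathcal E(\varphi):=\mathbb E\varphi^2-Q_0(\varphi,\varphi)$ is positive for nonconstant $\varphi$.
- **(G3)** For all $\varphi,\varphi'$, we have $|Q(\varphi,\varphi')-Q_0(\varphi,\varphi')|\le\kappa\sqrt{\mathcal E(\varphi)\mathcal E(\varphi')}$.

**LEMMA 4.** *For every $B\ge1$ there is a $(2,B,\delta,\kappa)$-gadget for some $\delta>0$ and $\kappa<1$.*

*Proof.* Let $\Omega=\{*,0,\dots,B\}$. State $j$ has *level* $j$ and *demand* $j-1$. State $*$ has level 0 and demand $B$.

Put $p_1=1/2$, $p_{j+1}=p_j^2/8$ and $\delta=p_{B+1}\le1/32$. Define $\mu$ by $\mu(*)=\delta$ and $\mu(\text{level}\ge j)=p_j$ for $1\le j\le B$. For these $j$ we have $\mu(\text{demand}\ge j)\le2p_{j+1}$.

The pair $X_0=(0,0)$ has mass $(1/2-\delta)^2>1/5$. So $\mu^2$ is a mixture of the point $X_0$, with weight $1/5$, and a distribution $\nu$, with weight $4/5$. For $1\le j\le B$,
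$$\nu(\text{maximum demand}\ge j)\le5p_{j+1}\le p_j^2=\mu^2(\text{minimum level}\ge j).$$
Hence the quantile coupling of $X\sim\nu$ and $Y\sim\mu^2$ makes each level in $Y$ at least each demand in $X$. Let $Q$ use this coupling with probability $4/5$, and otherwise take $X=X_0$ and $Y\sim\mu^2$.

Arcs from $*$ lead to level $B$, and every arc lowers the level by at most one. This proves (G1).

Let $Q_0$ be the independent coupling, so that (G2) holds and $\mathcal E$ is the variance. The bipartite support graph of $Q$ is connected, because $X_0$ is joined to every $Y$. So $\varphi(X)=\varphi'(Y)$ almost surely only for constant functions. By compactness and the equality case of Cauchy–Schwarz, the maximal correlation of $Q$ is below 1. This is (G3). ∎

**LEMMA 5.** *For every $B\ge1$ and rational $\kappa\in(0,1)$ there is a $(1,B,\delta,\kappa)$-gadget with $\delta=(\kappa/(4n))^2$, where $n=2B+1$.*

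*Proof.* Take levels $0,\dots,2B$, each of mass $1/n$. Level 0 consists of two states, $*$ of mass $\delta$ and $0$. Every other level is a single state.

Let $K_0$ be the following Markov step. Move the level up or down by one with probability $1/4$ each, staying put otherwise or if the move is impossible. Then draw a state from $\mu$ conditioned on the new level. This chain is reversible and irreducible. It is positive semidefinite because the walk on levels is lazy. So its one-step coupling $Q_0$ satisfies (G2).

To define $Q$, make a preliminary move and then a $K_0$-step. The preliminary move sends $*$ to level $2B$, and lowers each positive level by one with probability $\delta n$. Every level loses and gains mass $\delta$, so both marginals of $Q$ are $\mu$. After $s\le B$ steps from $*$, the level is at least $2B+1-2s>0$. This proves (G1).

For (G3), let $\bar\varphi$ be the average of $\varphi$ on each level. Then
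$$\mathcal E(\varphi)=\|\varphi-\bar\varphi\|_2^2+\frac1{4n}\sum_{i=1}^{2B}(\bar\varphi(i)-\bar\varphi(i-1))^2 .$$
Consequently,
$$\sum_i|\bar\varphi(i)-\bar\varphi(i-1)|\le2n\sqrt{\mathcal E(\varphi)},\qquad |\varphi(*)-\bar\varphi(0)|\le\sqrt{\mathcal E(\varphi)/\delta}.$$

The function $\chi=K_0\varphi'$ depends only on the level. Since $K_0$ is a self-adjoint contraction, $\mathcal E(\chi)\le\mathcal E(\varphi')$. By the definition of the preliminary move,
$$Q(\varphi,\varphi')-Q_0(\varphi,\varphi')=\delta\sum_{i=1}^{2B}(\varphi(*)-\varphi(i))(\chi(i)-\chi(i-1)).$$
Its absolute value is at most $\delta(\delta^{-1/2}+2n)\,2n\sqrt{\mathcal E(\varphi)\mathcal E(\varphi')}$. The coefficient equals $\kappa/2+\kappa^2/4\le\kappa$. ∎

The next lemma compares the product couplings $Q^R$ and $Q_0^R$ on functions of low influence.

**LEMMA 6.** *For every gadget and $\xi>0$ there are $\gamma,\tau\in(0,1)$ with the following property. For any $R$, if $g,g':(\Omega^d)^R\to[0,1]$ and all influences of $Tg$ and $Tg'$ are at most $\tau$, then*
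$$Q^R(g,g')\ge Q_0^R(g,g')^{1/(1-\kappa)}-\xi .$$

*Proof.* Choose an orthonormal basis $e_1,e_2,\dots$ of the mean-zero functions on $\Omega^d$ that diagonalizes $Q_0$. By (G2), the matrix $\Lambda$ of $Q_0$ has diagonal entries in $[0,1)$. By (G3), the matrix of $Q$ is
$$\Lambda+(I-\Lambda)^{1/2}K(I-\Lambda)^{1/2},\qquad\|K\|\le\kappa .$$
By Cauchy–Schwarz, both matrices have norm at most $\rho=\|\Lambda+\kappa(I-\Lambda)\|<1$.

Each product form pairs $g_I$ only with $g'_I$, with norm at most $\rho^{|I|}$. Replacing $g,g'$ by $Tg,Tg'$ therefore changes either form by at most $\sup_{s\ge0}\rho^s(1-(1-\gamma)^{2s})$. This tends to 0 as $\gamma\to0$.

Write $Tg,Tg'$ as multilinear polynomials in the variables $e_i(X_j)$ and $e_i(Y_j)$. Let $G,G'$ be these polynomials truncated to $[0,1]$. Apply the invariance principle on the supports of $Q$ and of $Q_0$, with $\Psi$ the product of the two truncations. For small $\tau$, the two smoothed forms are arbitrarily close to
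$$\mathbb E\;G\big(\Lambda^{1/2}W+(I-\Lambda)^{1/2}W_1\big)\;G'\big(\Lambda^{1/2}W+(I-\Lambda)^{1/2}W_2\big).$$
Here the matrices act on each of the $R$ blocks, $W,W_1,W_2$ are standard Gaussian vectors, and $W$ is independent of $(W_1,W_2)$. The blockwise cross-covariance of $W_1$ and $W_2$ is $K$ for $Q$ and $0$ for $Q_0$.

Condition on $W$ and apply (2). Then average over $W$ using Jensen's inequality. The Gaussian expression for $Q$ is at least the $1/(1-\kappa)$ power of the one for $Q_0$. Choosing first $\gamma$ and then $\tau$ small enough proves the lemma. ∎

### A.4 The reduction

**LEMMA 7.** *Fix a $(d,B,\delta,\kappa)$-gadget and a utility function with $q\ge\max\{B,6/\delta\}$. Put*
$$t=\lceil3\log_2q\rceil,\qquad\Gamma=\Big(\frac{\delta}{5t}\Big)^{2\kappa/(1-\kappa)}.$$
*For all sufficiently small $\zeta>0$ and fixed $R,R'$, there is a polynomial-time reduction from $d$-to-1 games to MIN-CONN such that:*

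1. *value at least $1-\zeta$ implies $\mathrm{OPT}\le\max\{3,q^{1/B}\}/q$;*
2. *value at most $\zeta$ implies $\mathrm{OPT}\ge\delta\Gamma/100$.*

*Proof.* For each edge $e$, fix an injection $\iota_e:[R']\to[R]\times[d]$ whose first component is $\pi_e$. For $X\in(\Omega^d)^R$ this defines $X\circ\iota_e\in\Omega^{R'}$. Consider the following experiment.

- Choose $u\in U$ with probability proportional to its degree.
- Choose independent uniform edges $e=(u,v)$ and $e'=(u,v')$ at $u$.
- Draw $(X,Y)\sim Q^R$, and output $(v,X\circ\iota_e)$ and $(v',Y\circ\iota_{e'})$.

Each output equals $(v,x)$ with probability $\deg(v)\mu^{R'}(x)/|E|$. Replace each $(v,x)$ by a number of *twin* nodes proportional to this probability, with at least $100/(\delta\Gamma)$ twins each. This needs $N=O(|E|)$ nodes. Let the experiment output independently chosen uniform twins.

Both outputs are now uniform on the $N$ nodes. So the conditional law $P$ of the second output given the first is a doubly stochastic matrix. With $J$ the all-ones matrix, put
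$$\bar A=(1-q^{-2})P+q^{-2}J/N .$$
Let $A$ be $\bar A$ with its diagonal set to zero, and let $k=N-\lceil\delta N/2\rceil$. The graph is strongly connected. Each row of $\bar A$ sums to 1 and is constant on twins, so the deleted diagonal entries are at most $\delta\Gamma/100$.

**1. The value is at least $1-\zeta$.** Take an optimal labeling $\sigma$, and give each twin of $(v,x)$ the *state* $x_{\sigma(v)}$. The set $S_0$ of nodes in state $*$ has density $\delta$.

If $e$ and $e'$ are both satisfied, the states of the two outputs form an arc of (G1). This fails with probability at most $2\zeta$. Hence a $P$-walk from a uniform node starts in $S_0$ and returns to it within $B$ steps with probability at most $2B\zeta$.

Let $S$ consist of the nodes of $S_0$ from which the probability of such a return is at most $1/q$. By Markov's inequality, $S$ has density at least $\delta-2Bq\zeta$, which is at least $\delta/2$ for small $\zeta$. So we can afford one antidote for every node outside $S$. Then $F\le D/q$, where $D$ is diagonal with entries $q$ on $S$ and 1 elsewhere.

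Put $\beta=q^{1/B}$. Let $h_i=\mathbb E\,\beta^{-H}>0$, where $H\ge0$ is the time at which the $\bar A$-walk from $i$ first visits $S$. For $i\notin S$ we have $(\bar Ah)_i=\beta h_i$.

For $i\in S$ we have $h_i=1$, and the $\bar A$-walk returns to $S$ within $B$ steps with probability at most $1/q+B/q^2$. Thus
$$(\bar Ah)_i\le1/q+B/q^2+\beta^{-B}\le3/q .$$
Therefore $D\bar Ah\le\max\{3,\beta\}\,h$, and the test-vector bound proves claim 1.

**2. The value is at most $\zeta$.** Fix any allocation. Its set $Z$ of untreated nodes has density at least $\delta/2$. Let $\lambda_Z\le1$ be the largest eigenvalue of the principal submatrix $\bar A_Z$. Then
$$\lambda(AF)\ge\lambda(A_Z)\ge\lambda_Z-\delta\Gamma/100,$$
so it suffices to prove $\lambda_Z\ge\delta\Gamma/48$.

*Buckets.* Let $z>0$ be the Perron vector of $\bar A_Z$, scaled to have sum $N$. Then $z_i\ge\lambda_Zz_i\ge q^{-2}$ for all $i\in Z$. Discard the at most $N/q$ nodes with $z_i\ge q$. The remaining nodes have density $s\ge\delta/3$. Split them into sets $Z_1,\dots,Z_t$, where $2^{a-1}\le q^2z_i<2^a$ on $Z_a$.

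If $i\in Z_a$, $j\in Z_b$ and $a\le b$, then $z_j\ge z_i/2$. The eigenvalue equation at $i$ therefore gives
$$\lambda_Z\ge\frac14\sum_{b\ge a}\sum_{j\in Z_b}P_{ij}.$$

Let $\varphi_{v,a}(x)$ be the fraction of the twins of $(v,x)$ that lie in $Z_a$. Let $g_{u,a}(X)=\mathbb E_{e=(u,v)}\,\varphi_{v,a}(X\circ\iota_e)$. Summing the last inequality over $i$ and dividing by $N$ gives
$$s\lambda_Z\ge\frac14\,\mathbb E_u\sum_{a\le b}Q^R(g_{u,a},g_{u,b}).\tag{3}$$

Put $g_u=\sum_ag_{u,a}$. The form $Q_0^R$ is symmetric and positive semidefinite, so
$$\mathbb E_u\sum_{a\le b}Q_0^R(g_{u,a},g_{u,b})\ge\tfrac12\,\mathbb E_u\,Q_0^R(g_u,g_u)\ge\tfrac12\,\mathbb E_u(\mathbb Eg_u)^2\ge\frac{s^2}2.\tag{4}$$

*Influences.* Put $\xi=\delta^2\Gamma/(72t^2)$ and take $\gamma,\tau$ from Lemma 6. Call $u$ *bad* if $\mathrm{Inf}_j(Tg_{u,a})>\tau$ for some $j$ and $a$. We show that $\Pr[u\text{ bad}]\le\xi$.

For $\varphi:\Omega^{R'}\to[0,1]$, put $\mathcal I_i(\varphi)=\sum_{I\ni i}(1-\gamma)^{|I|}\|\varphi_I\|_2^2$. These numbers sum to at most $1/\gamma$. Since $|I|\le2|\pi_e(I)|$,
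$$\mathrm{Inf}_j\big(T[\varphi(\,\cdot\circ\iota_e)]\big)=\sum_{I:\,j\in\pi_e(I)}(1-\gamma)^{2|\pi_e(I)|}\|\varphi_I\|_2^2\le\sum_{i\in\pi_e^{-1}(j)}\mathcal I_i(\varphi).\tag{5}$$
Give each $v\in V$ the list of labels $i$ with $\mathcal I_i(\varphi_{v,a})\ge\tau/4$ for some $a$. Each list has at most $4t/(\gamma\tau)$ labels.

Label each bad $u$ by a coordinate $j$ that witnesses its badness, with bucket $a$. By convexity, the left side of (5) for $\varphi=\varphi_{v,a}$ has average greater than $\tau$ over the edges at $u$. It is at most 1, so it is at least $\tau/2$ on at least a $\tau/2$ fraction of them. For each such edge, (5) puts a label from $\pi_e^{-1}(j)$ in the list of $v$.

Now label each $v$ uniformly from its list, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\Pr[u\text{ bad}]\,\gamma\tau^2/(8t)$. Thus $\Pr[u\text{ bad}]\le\xi$ whenever $\zeta\le\xi\gamma\tau^2/(8t)$. This threshold does not depend on $R$ or $R'$.

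*Conclusion.* Apply Lemma 6 to every $u$ that is not bad. Then use (4) and Jensen's inequality over $u$ and the at most $t^2$ pairs $(a,b)$:
$$\mathbb E_u\sum_{a\le b}Q^R(g_{u,a},g_{u,b})\ge t^2\Big(\frac{s^2}{2t^2}\Big)^{1/(1-\kappa)}-2t^2\xi\ge\frac{s^2\Gamma}2-\frac{\delta^2\Gamma}{36}\ge\frac{s^2\Gamma}4 .$$
By (3), $\lambda_Z\ge s\Gamma/16\ge\delta\Gamma/48$. ∎

### A.5 Proof of Theorem 2

(a) Use Lemma 4 with $B=\lceil2/\varepsilon\rceil$, so that $\delta$ and $\kappa$ depend only on $\varepsilon$. For large $q$, Lemma 7 and the 2-to-1 Games Theorem give an NP-hard gap of at least
$$q^{1-1/B}/(\ln q)^{O_\varepsilon(1)}>q^{1-\varepsilon}.$$

(b) Use Lemma 5 with $B=\lceil\log_2q\rceil$ and $\kappa=1/\lceil\ln\ln q\rceil$. Then
$$\delta=\Theta\big((\ln q\,\ln\ln q)^{-2}\big),\qquad\Gamma=\exp(-O(\kappa\ln\ln q))=\Omega(1),\qquad q^{1/B}\le2 .$$
For large $q$, Lemma 7 applies with $d=1$ and gives the gap $q\delta\Gamma/300$. ∎

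## B Proofs from Section 5

### Proof of Lemma 1

**The relaxation.** By the Perron–Frobenius theorem,
$$\ln\lambda(AF(x))=\min_y\max_i\ \ln\sum_jA_{ij}f(x_j)e^{y_j-y_i}.$$
The function being minimized is jointly convex and Lipschitz in $(x,y)$.

Let $A_{\min}$ be the least positive entry of $A$. The Perron vector $z$ satisfies $A_{\min}f(k)z_j\le Nz_i$ along each edge $(i,j)$. So we may restrict $y$ to the box $|y_i|\le N\ln(N/(A_{\min}f(k)))$. The ellipsoid method then finds, in polynomial time, a feasible rational $x$ of value at most $(1+\varepsilon)\mathrm{FRAC}$.

Choose $L=O(1/\varepsilon)$ with $q^{1/L}\le1+\varepsilon$, and round all partial sums of $x$ down to multiples of $1/L$. This keeps $x$ feasible and changes each $x_i$ by less than $1/L$. Now $\lambda(AF(x))\le(1+\varepsilon)^2\mathrm{FRAC}$.

**Symmetrization.** Choose a rational matrix $M$ entrywise between $AF(x)$ and $(1+\varepsilon)AF(x)$. Choose a rational $\lambda_1$ with $\lambda(M)<\lambda_1\le(1+\varepsilon)\lambda(M)$. The vectors
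$$a=(\lambda_1I-M)^{-1}\mathbf 1,\qquad b=(\lambda_1I-M^T)^{-1}\mathbf 1$$
are positive and satisfy $Ma\le\lambda_1a$ and $M^Tb\le\lambda_1b$.

The matrix $M'_{ij}=M_{ij}\sqrt{b_ia_j/(a_ib_j)}$ is diagonally similar to $M$. The vector $z_i=\sqrt{a_ib_i}$ satisfies both $M'z\le\lambda_1z$ and $M'^Tz\le\lambda_1z$. So $H_0=(M'+M'^T)/2$ has $\lambda(H_0)\le\lambda_1$.

Choose a rational symmetric $H$ entrywise between $H_0$ and $(1+\varepsilon)H_0$. Put
$$\lambda'=(1+\varepsilon)^2\lambda_1,\qquad v=(I-H/\lambda')^{-1}\mathbf 1,\qquad P_{ij}=\frac{H_{ij}v_j}{\lambda'v_i}.$$
Then $\lambda'\le(1+\varepsilon)^6\mathrm{FRAC}$. Since $\|H/\lambda'\|\le1/(1+\varepsilon)$, the Neumann series gives $v\ge\mathbf 1$ and $\|v\|_2\le2\sqrt N/\varepsilon$. Row $i$ of $P$ sums to $1-1/v_i$, the diagonal of $P$ is zero, and $v_i^2P_{ij}$ is symmetric.

Finally, the largest eigenvalue of a nonnegative matrix is at most that of its symmetric part, as the Rayleigh quotient of a Perron vector shows. Hence
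$$\lambda(AF(x)D)\le\lambda(D^{1/2}M'D^{1/2})\le\lambda(D^{1/2}HD^{1/2})=\lambda'\,\lambda(DP).\qquad∎$$

### Proof of Lemma 2

Choose rationals $\tilde w_i\in[w_i+\varepsilon/4,\,w_i+\varepsilon/2]$, and let $\tilde\ell_i$ be the corresponding loads. Start with arbitrary sets $C_i$ of the prescribed sizes. While there are $i$, $\theta\in C_i$ and $\theta'\notin C_i$ with $\tilde\ell_i(\theta)>\tilde\ell_i(\theta')+\varepsilon/2$, replace $\theta$ by $\theta'$ in $C_i$.

Consider the potential
$$\Phi=\sum_{i<j}v_i^2P_{ij}\,\tilde w_i\tilde w_j\,|C_i\cap C_j|,$$
which lies in $[0,16LN/\varepsilon^2]$. Because $v_i^2P_{ij}$ is symmetric and $P_{ii}=0$, a swap lowers $\Phi$ by exactly
$$v_i^2\tilde w_i\big(\tilde\ell_i(\theta)-\tilde\ell_i(\theta')\big)\ge\varepsilon^2/8 .$$
So the search stops after $O(LN/\varepsilon^4)$ swaps.

At that point $\ell_i(\theta)\le\ell_i(\theta')+\varepsilon$ whenever $\theta\in C_i$ and $\theta'\notin C_i$. The loads of node $i$ over all colors sum to $L\sum_jP_{ij}w_j\delta_j$. Averaging over the $(1-\delta_i)L$ colors $\theta'\notin C_i$ gives (1). ∎

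### Proof of Lemma 3

Fix $\theta$. Write $D=D(\theta)$ and $S=\{i:\theta\in C_i\}$.

**Case $q\le4$.** Put $y_i=r_i^{1-\delta_i}$, so that $w_i(1-\delta_i)=y_i-1$ and
$$w_i=\ln r_i\int_0^1y_i^t\,dt.\tag{6}$$
We use the test vector
$$u_i=1+w_i(\mathbf 1[i\in S]-\delta_i).$$
It satisfies $u_i\le y_i\le r$ everywhere, and $u_i=y_i$ on $S$.

*Nodes outside $S$.* Put $h=\ln r_i$. Using $r_i\le2$ and then (6),
$$1-r_i^{-2\delta_i}=2r_i^{-\delta_i}\sinh(h\delta_i)\ge2h\delta_ir_i^{-\delta_i}\ge h\delta_iy_i\ge\delta_iw_i .$$
So $u_i\ge r_i^{-2\delta_i}=D_i$. In particular the whole vector $u$ is positive, and $D_i(Pu)_i\le ru_i$ for $i\notin S$.

*Nodes in $S$.* Fix $i\in S$ and put $a=\delta_i>0$. Let a bar denote the average over $j$ with weights $P_{ij}$, where any missing mass goes to a dummy node with $w=\delta=0$ and $y=u=1$. Then $(Pu)_i\le\bar u\le\bar y$. We claim that
$$\bar u\le r^a+\varepsilon.\tag{7}$$

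Write $\bar y=r^s$ with $s\in[0,1]$. If $s\le a$, then (7) is immediate, so assume $s>a$. By (6) and the concavity of $y\mapsto y^t$,
$$\bar w\le\ln r\int_0^1\bar y^{\,t}\,dt=\frac{r^s-1}s .$$
Therefore
$$\overline{w\delta}=\bar w-(\bar y-1)\le G(s),\qquad\text{where }G(s)=\frac{(1-s)(r^s-1)}s=\ln r\int_0^1(1-s)r^{st}\,dt .$$
The last integrand is non-increasing in $s$ because $\ln r<1$. Hence $G(s)\le G(a)$. By (1),
$$\bar u=1+\ell_i(\theta)-\overline{w\delta}\le1+\varepsilon+\frac a{1-a}\,\overline{w\delta}\le1+\varepsilon+\frac a{1-a}G(a)=r^a+\varepsilon .$$
This proves (7).

Since $D_i/u_i=y_i\le r^{1-a}$, we obtain $D_i(Pu)_i\le(r+r\varepsilon)u_i$. The test-vector bound gives $\lambda(DP)\le r+q\varepsilon$.

**Case $q>4$.** For $a,b\in[0,1]$,
$$(r^{1-a}-1)(r^{1-b}-1)-(r-1)(r^{1-a-b}-1)=r(1-r^{-a})(1-r^{-b})\ge0 .$$
Equivalently, $r^{2-a-b}\le r+(q-r)\psi(a)\psi(b)$.

If $i,j\in S$, then $\sqrt{D_iD_j}\le r^{2-\delta_i-\delta_j}$. Otherwise $\sqrt{D_iD_j}\le r$.

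Put $\hat P_{ij}=v_iP_{ij}/v_j$. This matrix is symmetric and similar to $P$, so its norm is at most 1. With $\Psi=\operatorname{diag}(\psi(\delta_i)\mathbf 1[i\in S])$, we have entrywise
$$D^{1/2}\hat PD^{1/2}\le r\hat P+(q-r)\Psi\hat P\Psi .$$
Hence $\lambda(DP)\le r+(q-r)\lambda(\Psi P\Psi)$.

Take the test vector $z_i=\psi(\delta_i)/(1-\delta_i)>0$. The rows of $\Psi P\Psi$ outside $S$ vanish. For $i\in S$, inequality (1) gives
$$(\Psi P\Psi z)_i=\psi(\delta_i)\,\ell_i(\theta)\le\Big(\varepsilon+\max_jw_j\delta_j\Big)z_i .$$
Since $w_j\delta_j=\delta_j\psi(\delta_j)^2/(1-\delta_j)$, we conclude that $\lambda(DP)\le\alpha(q)+q\varepsilon$. ∎
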